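\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}

\title{The Price of Confounding in High-Dimensional Feature Selection Is Additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greenewald, Katz-Rogozhnikov and Shanmugam recover the $k$ out of $p$ covariates that drive a linear outcome, using $n$ samples from each of $q$ treatment cohorts. Their guarantee needs every cohort to be well conditioned, which is a restriction on how treatment is assigned. We allow every assignment rule, and assume only that the population has bounded marginal densities. Let $\theta_{\min}$ be the smallest norm of a nonzero row of coefficients. For equally common treatments and $n\gtrsim k\log(pq)$, we show that the minimax threshold for exact recovery is
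\[
n\theta_{\min}^2\asymp \log p+q^{5/2}.
\]
For general treatment shares $f_j$, the second term is $(\sum_j f_j^{-4})^{1/2}$. If the population is standard Gaussian, $n\gg k\log p$ and $q\ll(\log p)^{2/5}$, the worst assignment has the same threshold as a randomized trial, including the leading constant. In contrast, least squares with any common row penalty, including best subset selection, needs $n\theta_{\min}^2\gtrsim q^2\log p$ when $q\ll\log p$.
\end{abstract}

\section{Introduction}

Suppose that a treatment $T$ takes $q$ values, and that under each treatment the outcome $Y$ is linear in an unknown subset $S$ of $p$ observed covariates $X$. If $S$ can be found, effects can be estimated by adjusting for $|S|\le k$ covariates instead of $p$. Greenewald, Katz-Rogozhnikov and Shanmugam \cite{gks} find $S$ by fitting the $q$ regressions together, with a nonconvex penalty on the rows of the coefficient matrix $\theta$. Their theorem asks for $n\gtrsim kq\log p$ samples per cohort and a signal $n\theta_{\min}^2\gtrsim q\log p$. The hidden factors depend on the smallest eigenvalue of the second moment matrix of $X$ in each cohort.

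These eigenvalues are set by the assignment rule, which is the part of an observational study that nobody controls. Even when $X\sim N(0,I)$, a cohort holding a $1/q$ share of the population can have an eigenvalue of order $q^{-2}$. The penalty in \cite{gks} must then have concavity $\mu\lesssim q^{-2}$, so it becomes flat only beyond $\lambda/\mu$. With $\lambda\asymp\sqrt{q\log p/n}$, their signal condition becomes $n\theta^2_{\min}\gtrsim q^5\log p$.

We ask how much of this loss is real. The cohorts are pieces of one population, and this limits the harm that an assignment rule can do. It can flatten a cohort by a factor $q$ in one direction, but it cannot do so in many directions at once. The factor $\log p$, on the other hand, is the price of searching over many covariates. We show that the two costs add.

\textbf{Contributions:} Let $f_j$ be the share of the population that receives treatment $j$, and put
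\[
\Omega=\Big(\sum_{j=1}^q f_j^{-4}\Big)^{1/2}.
\]
Then $\Omega\ge q^{5/2}$, with equality for equal shares. Over all assignment rules, the minimax threshold for $n\theta_{\min}^2$ is of order $\log p+\Omega$ as soon as $n\gtrsim k\log(p\Omega)$ (Theorem \ref{thm:main}). The upper bound needs no overlap, no cohort eigenvalue condition and no moments. For a standard Gaussian population we prove three further results.
\begin{itemize}
\item If $\Omega\ll\log p$ and $n\gg k\log p$, confounding does not change the leading constant (Theorem \ref{thm:sharp}).
\item Estimators of the form used in \cite{gks} pay $q^2\log p$ when $q\ll\log p$, however they are tuned (Theorem \ref{thm:pls}).
\item The additive threshold is attained in polynomial time once $n\gtrsim k^2\Omega^6\log(p\Omega)$ (Theorem \ref{thm:poly}).
\end{itemize}
The estimators behind Theorems \ref{thm:main} and \ref{thm:sharp} use exhaustive search.

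\textbf{Prior Work:} The analysis in \cite{gks} extends that of Loh and Wainwright \cite{loh}. Other guarantees for a shared support \cite{obozinski,lounici,kolar,behdin} also place conditions on the design of each task. For a single regression, the guarantee for best subset selection divides $\log p$ by a restricted eigenvalue \cite{wainwright}. The sharp constant for independent covariates is known; see \cite{butucea,ndaoud}. Kim \cite{kim} removes eigenvalue conditions from multi-task regression, but for prediction and with a different notion of related tasks.

Closest to our setting is work on truncated samples. Conditioning a Gaussian or log-concave law on an event of probability $f$ shrinks second moments by at most a factor of order $f^2$ \cite{dgtz,kzz}. Inserting this into eigenvalue-based guarantees leaves a term of at least $q^2\log p$. Our Lemma \ref{lem:ell} bounds the \emph{total} loss over all directions by the same $f^{-2}$, for the empirical design and uniformly over sparse supports. D'Amour et al.\ \cite{damour} observe, in a related spirit, that strict overlap limits total covariate imbalance. Kelner et al.\ \cite{kelner1,kelner2} study efficient prediction when a few eigenvalues are assumed to be outliers. Gao, Tai and Aragam \cite{gao} improve on best subset selection in structural equation models by a tournament between supports, with a guarantee in terms of a different eigenvalue. To our knowledge, the threshold under unrestricted assignment has not been determined before.

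Several of our tools are borrowed. Selection by pairwise tests appears in \cite{birge,gao}, unequal error budgets in \cite{genovese}, and small-ball bounds for Gram matrices in \cite{km}. The random-sign prior in our lower bound is the standard one for detection with unequal variances \cite{llm}. The efficient estimator combines the Dantzig selector \cite{candes} with the debiasing of \cite{jm}.

\textbf{Notation:} Rows and columns of $\theta$ are written $\theta_{i:}$ and $\theta_{:j}$. The symbols $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $A_{UU}^{-1}$ means $(A_{UU})^{-1}$. The constants $c,C>0$ are absolute and may change between lines; $C_\alpha$ may depend on $\alpha$. Throughout, $q\ge2$ and $2\le k\le p/2$.

\section{Treatment Cohorts and Assignment Rules}

An \emph{assignment rule} is any conditional law of $T$ given $X$ with $\Prob(T=j)=f_j>0$. It may be deterministic, and the estimator does not know it. As in \cite{gks}, we observe $n$ independent samples of $(X,Y)$ given $T=j$, for each $j$. They form a design $X_j\in\R^{n\times p}$ and a response $y_j\in\R^n$, and we write $\Gamma^{(j)}=X_j^\top X_j/n$. Our upper bounds use only one property of the rule:
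\begin{equation}\label{eq:dom}
\Prob(X\in G\mid T=j)\le \Prob(X\in G)/f_j\qquad\text{for all measurable }G.
\end{equation}

\begin{assumption}[Linearity]\label{ass:lin}
The outcome under treatment $j$ is $\theta_{:j}^\top X+\epsilon$, where $\theta\in\R^{p\times q}$ and $\epsilon\sim N(0,1)$ is independent of $(X,T)$.
\end{assumption}

\begin{assumption}[Bounded marginals]\label{ass:marg}
For every $d$ and every $Q\in\R^{d\times p}$ with orthonormal rows, $QX$ has a density bounded by $1$.
\end{assumption}

Both assumptions are in force from now on. The second concerns only the population. It holds for every Gaussian with covariance $\Sigma\succeq I$, and for any random vector plus independent $N(0,I)$ noise. After rescaling, it holds for independent coordinates with bounded densities \cite{rv}. It excludes discrete covariates. Some such exclusion is needed, since a binary covariate could vanish on a whole cohort.

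Let $S$ be the set of nonzero rows of $\theta$. Let $\Theta(b)$ be the set of $\theta$ with $|S|\le k$ and $n\|\theta_{i:}\|^2\ge b$ for all $i\in S$. Estimators may use $k$ and the shares. The following rule will turn out to be the hardest one, up to constants.

\begin{definition}[Sector rule]
Let $X\sim N(0,I)$. Cut the plane of the first two coordinates into $q$ sectors with angles $2\pi f_j$, and give treatment $j$ to sector $j$. Let $v_j$ be a unit vector in this plane that is normal to the bisector of sector $j$.
\end{definition}

On sector $j$, $|\langle v_j,X\rangle|$ is at most $\pi f_j$ times the radius in the plane. The squared radius is $\chi^2_2$ and independent of the angle. Hence
\begin{equation}\label{eq:sector}
\E[\langle v_j,X\rangle^2\mid T=j]\le 2\pi^2f_j^2,\qquad \E\|X_jv_j\|^4\le 8\pi^4n^2f_j^4 .
\end{equation}

\section{Oracle Effect Estimation}

We first consider estimation when $S$ is given. The next lemma, on which all our upper bounds rest, says that every cohort is well conditioned apart from a correction of bounded trace. It is proved in supplement Section \ref{app:ell}.

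\begin{lemma}[Trace bound]\label{lem:ell}
There is an absolute constant $\kappa$ with the following property. Let $1\le s\le p$ and $n\ge Cs\log(p\Omega)$. Under any assignment rule, with probability at least $1-e^{-cn}$, there are matrices $W_j\succeq0$, computed from $X_j$, such that $\tr W_j\le f_j^{-2}$ and
\begin{equation}\label{eq:ell}
\langle z,v\rangle^2\le\kappa\, z^\top(I+W_j)z\cdot v^\top\Gamma^{(j)}v
\end{equation}
for all $j$, all $z\in\R^p$ and all $s$-sparse $v$. In particular,
\begin{equation}\label{eq:inv}
(\Gamma^{(j)}_{UU})^{-1}\preceq\kappa(I+W_j)_{UU}\qquad\text{whenever }|U|\le s.
\end{equation}
\end{lemma}

It is important that one matrix $W_j$ serves all supports $U$.

\begin{lemma}[Oracle error]\label{lem:oracle}
Let $|S|\le k\le s$. On the event of Lemma \ref{lem:ell}, the least squares fit $\hat\theta$ on $S$ satisfies
\[
\E\big[\|\hat\theta_{:j}-\theta_{:j}\|^2\mid X_j\big]\le\kappa(k+f_j^{-2})/n.
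\]
Under the sector rule, with $\{1,2\}\subseteq S$ and $|S|=k$, every estimator has worst-case mean squared error at least $c(k+f_j^{-2})/n$ over the vectors $\theta_{:j}$ supported on $S$.
\end{lemma}

\begin{proof}
For the upper bound, take traces in \eqref{eq:inv}. For the lower bound, the prior $N(0,\tau I_k)$ has Bayes risk $\E\tr(n\Gamma^{(j)}_{SS}+I/\tau)^{-1}$. By Jensen's inequality this is at least $\sum_z(n\E[\langle z,X\rangle^2\mid T=j]+1/\tau)^{-1}$, where $z$ runs over any orthonormal basis of $\R^S$. Choose $v_j$, the bisector, and the remaining coordinate vectors. Apply \eqref{eq:sector} to $v_j$, bound the other second moments by $2$, and let $\tau\to\infty$.
\end{proof}

Thus the oracle pays $k+f_j^{-2}$, where an eigenvalue bound would suggest $kf_j^{-2}$. We now show that the cost of finding $S$ splits in the same way.

\section{Jointly Sparse Variable Selection under Any Assignment}

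Our estimator compares candidate supports in pairs. Each comparison is decided by some of the covariates on which the two candidates differ. We choose these so that the few poorly measured covariates never have to bear a union bound over all $p$.

Apply Lemma \ref{lem:ell} with $s=2k$, and give covariate $i$ the weight $u_i=\sum_jf_j^{-2}(W_j)_{ii}$. Then $\sum_iu_i\le\Omega^2$. Relabel the covariates in order of decreasing weight, so that $u_i\le\Omega^2/i$. This uses only the designs.

Put $t_0=1+\lceil\log_2\Omega^2\rceil$. For a set $D$ of size $r\ge1$, the \emph{level} of an index $i$ is the least integer $t\ge1$ with $i\le r2^t$, capped at $t_0$. Let $D_t$ be the part of $D$ at level $t$. Define
\[
c_t=4t,\quad g_t=16t^3\quad(t<t_0),\qquad c_{t_0}=4\log p,\quad g_{t_0}=8\log p .
\]
An index at level $t$ has \emph{cost} $c_t$, and $h(D)=\sum_tc_t|D_t|$ is the cost of $D$.

\begin{lemma}[Levels]\label{lem:levels}
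The following hold.
\begin{enumerate}
\item[(i)] $\sum_{D\ne\emptyset}e^{-h(D)}\le1$.
\item[(ii)] Every nonempty $D$ has a level $t$ with $h(D)\le g_t|D_t|$.
\item[(iii)] $\sum_{i\in D_t}u_i\le F_t^2$, where $F_t=2^{(1-t)/2}\Omega$. Moreover $F_{t_0}\le1$.
\end{enumerate}
\end{lemma}

The proof is in supplement Section \ref{app:small}.

\begin{definition}[Tournament with threshold $b_0$]\label{def:tour}
Let $A\ne A'$ be sets of size at most $k$. Put $D=A\triangle A'$ and $U=A\cup A'$, and take the least level $t$ as in Lemma \ref{lem:levels}(ii). Let $E$ be the larger of $D_t\cap A$ and $D_t\cap A'$, with ties broken by a fixed rule, and let $m=|E|$.

Fit least squares on $U$ in each cohort. Let $Z\in\R^{mq}$ list the fitted coefficients in the rows $E$, multiplied by $\sqrt n$. Let $V$ be block diagonal with blocks $((\Gamma^{(j)}_{UU})^{-1})_{EE}$. The candidate that contains $E$ wins if
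\[
\|Z\|^2-\tr V\ge mb_0/2,
\]
and otherwise the other candidate wins. The output $\hat S$ is the set that wins all its comparisons, or $\emptyset$ if there is none.
\end{definition}

\subsection{Theoretical Analysis}

\begin{theorem}\label{thm:main}
Fix any shares $f_1,\dots,f_q$.
\begin{enumerate}
\item[(a)] Let $n\ge Ck\log(p\Omega)$, $\delta\in(0,1)$ and $b_0=C(\log p+\Omega)\log(4/\delta)$. For every population, every assignment rule and every $\theta\in\Theta(b_0)$, the tournament returns $S$ with probability at least $1-\delta-e^{-cn}$.
\item[(b)] Let $n\ge1$ and $0<b\le(\log p+\Omega)/200$. Under the sector rule, every estimator fails to return $S$ with probability at least $1/3$ for some $\theta\in\Theta(b)$. This holds even if the estimator knows the population and the rule.
\end{enumerate}
\end{theorem}

When the first term dominates, we can identify the constant.

\begin{theorem}\label{thm:sharp}
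Let $X\sim N(0,I)$, and let $p\to\infty$ with $k\log p=o(n)$ and $\Omega=o(\log p)$. Put $\psi=\sqrt{2\log p}+\sqrt{2\log k}$, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sqrt b\ge(1+\eta)\psi$, some estimator has error probability tending to $0$, uniformly over $\Theta(b)$ and all assignment rules.
\item[(b)] If $\sqrt b\le(1-\eta)\psi$, the worst-case error probability of every estimator tends to $1$, even when $T$ is independent of $X$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:sharp} is proved in supplement Section \ref{app:sharp}. Part (b) is the familiar bound for one regression, and is included for comparison.

\begin{remark}[When confounding is free]
Under randomization, \eqref{eq:dom} holds with $1$ in place of $f_j$. The proof of Theorem \ref{thm:main}(a) then gives a threshold of at most $C(\log p+q)$. For equal shares, the worst observational study is therefore within a constant factor of a randomized trial exactly when $q=O((\log p)^{2/5})$.
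\end{remark}

\begin{remark}[Softmax rules]
For equal shares, the sector rule is the limit of $\mathrm{softmax}(M\Phi^\top X)$ as $M\to\infty$, where the columns of $\Phi$ are the vertices of a regular $q$-gon. These rules have equal shares by symmetry, and the data converge in total variation. So for large finite $M$, part (b) of Theorem \ref{thm:main} holds, with $1/4$ in place of $1/3$, for a rule of the form simulated in \cite{gks}. Its propensities are positive, although they are not bounded away from zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are four steps.
\begin{enumerate}
\item Bound the covariance of the statistic in one comparison.
\item Show that $S$ wins all its comparisons, which proves (a).
\item Show that a signal of order $\Omega$ can be hidden.
\item Show that a signal of order $\log p$ can be hidden, which completes (b).
\end{enumerate}

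\textbf{Step 1:} Condition on designs that satisfy Lemma \ref{lem:ell}, and compare $S$ with another candidate $S'$. Since $U\supseteq S$, we have $Z\sim N(\mu,V)$, where $\mu$ lists the entries of $\sqrt n\,\theta_{E:}$. If $E\subseteq S'\setminus S$, then $\mu=0$. If $E\subseteq S\setminus S'$, then $\|\mu\|^2\ge mb_0$.

Let $\bar W$ be block diagonal with blocks $(W_j)_{EE}$. By Lemma \ref{lem:levels}(iii),
\[
\|\bar W\|_F^2\le\sum_j\big(\tr (W_j)_{EE}\big)^2\le\sum_jf_j^{-2}\sum_{i\in E}(W_j)_{ii}=\sum_{i\in E}u_i\le F_t^2 .
\]
By \eqref{eq:inv}, $0\preceq V\preceq\kappa(I+\bar W)$. Comparing ordered eigenvalues gives
\begin{equation}\label{eq:V}
\|V\|_F\le\kappa(\sqrt{mq}+F_t),\qquad\|V\|_{\op}\le\kappa(1+F_t).
\end{equation}

\textbf{Step 2:} We use the following fact, proved in supplement Section \ref{app:small}.

\begin{lemma}\label{lem:test}
Let $Z\sim N(\mu,V)$, $x>0$, $\Delta=2\|V\|_F\sqrt x+2\|V\|_{\op}x$ and $\tau\ge25\Delta$. With probability at least $1-2e^{-x}$, the statistic $\|Z\|^2-\tr V$ is at most $0.04\tau$ if $\mu=0$, and at least $0.56\tau$ if $\|\mu\|^2\ge\tau$.
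\end{lemma}

Put $L=\log(4/\delta)$ and $x=h(D)+\log(2/\delta)$. Since $h(D)\le g_t|D_t|\le2g_tm$, we have $1\le x\le3g_tmL$. By \eqref{eq:V},
\begin{equation}\label{eq:Delta}
\Delta\le\kappa(mq+3x+4F_tx)\le\kappa mL\,(q+9g_t+12F_tg_t).
\end{equation}
If $t<t_0$, then $g_t\le16t_0^3\le C\Omega$ and $F_tg_t=16t^32^{(1-t)/2}\Omega\le C\Omega$. If $t=t_0$, then $F_t\le1$ and $g_t=8\log p$. In both cases $\Delta\le CmL(\log p+\Omega)$, so Lemma \ref{lem:test} applies with $\tau=mb_0$.

Hence $S$ loses to $S'$ with probability at most $\delta e^{-h(D)}$. Different sets $S'$ give different sets $D$. By Lemma \ref{lem:levels}(i), $S$ wins every comparison with probability at least $1-\delta$.

\textbf{Step 3:} Under the sector rule, define $a_j>0$ by $na_j^2=f_j^{-4}/(50\Omega)$, so that $\sum_jna_j^2=\Omega/50$. Each $v_j$ is a unit vector in the first two coordinates. After exchanging these coordinates if necessary,
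\[
\sum_jna_j^2\langle v_j,e_1\rangle^2\ge\Omega/100 .
\]
Let every column of $\theta^0$ be $Me_2$. For $\sigma\in\{\pm1\}^q$, let $\theta^\sigma$ have columns $Me_2+\sigma_ja_jv_j$. For large $M$, all these matrices lie in $\Theta(\Omega/100)$. The support of $\theta^0$ is $\{2\}$, and that of each $\theta^\sigma$ is $\{1,2\}$.

Let $P_0$ be the law of the data under $\theta^0$, and let $P_1$ be the mixture over uniform $\sigma$. The designs have the same law under both. Given the designs,
\[
1+\chi^2(P_1\|P_0)=\prod_j\cosh\big(a_j^2\|X_jv_j\|^2\big)\le\exp\Big(\frac12\sum_ja_j^4\|X_jv_j\|^4\Big).
\]
Use $\mathrm{KL}\le\log(1+\chi^2)$ and average over the designs with \eqref{eq:sector}:
\[
\mathrm{KL}(P_1\|P_0)\le4\pi^4\sum_jn^2a_j^4f_j^4=4\pi^4/50^2 .
\]
By Pinsker's inequality, the total variation distance is below $1/3$. Every estimator therefore errs with probability at least $1/3$ under $P_0$ or $P_1$. This proves (b) when $\log p\le\Omega$.

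\textbf{Step 4:} Suppose that $\log p>\Omega$, so that $\log p>5$ and $b\le(\log p)/100$. For $i=3,\dots,p$, consider the matrix whose only nonzero entry is $\theta_{i1}=\sqrt{b/n}$. Covariate $i$ is standard Gaussian in every cohort, so the KL divergence from the model $\theta=0$ is $b/2$. By Fano's inequality, the average error is at least $1-(b/2+\log2)/\log(p-2)>1/3$.
\end{proof}

\subsection{Implication for Effect Estimation}

Under Theorem \ref{thm:main}(a), the least squares fit on $\hat S$ equals the oracle fit with high probability. Fix two treatments $j\neq j'$, with individual effect $\mathrm{ITE}(x)=(\theta_{:j}-\theta_{:j'})^\top x$. Suppose that the population has second moments. By Lemma \ref{lem:oracle} and Markov's inequality, with probability at least $1-2\delta-e^{-cn}$,
\[
\E_X\big(\widehat{\mathrm{ITE}}(X)-\mathrm{ITE}(X)\big)^2\le\kappa\,\|\E XX^\top\|_{\op}\,\frac{2k+f_j^{-2}+f_{j'}^{-2}}{\delta n}.
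\]
The average is over the whole population, including units who would receive neither treatment. This extrapolation relies on Assumption \ref{ass:lin}.

\section{Comparison with Penalized Least Squares}

The estimator of \cite{gks} belongs to the family
\begin{equation}\label{eq:pls}
\text{minimize}\quad\frac1{2n}\sum_j\|y_j-X_j\theta_{:j}\|^2+\sum_i\rho(\|\theta_{i:}\|)\quad\text{subject to}\quad\sum_i\|\theta_{i:}\|\le R,
\end{equation}
where $\rho$ is nondecreasing, $\rho(0)=0$ and $0<R\le\infty$. The family contains the group versions of the lasso, SCAD, MCP and best subset selection. For all of them, the two costs multiply.

\begin{theorem}\label{thm:pls}
Let $X\sim N(0,I)$ and $f=\min_jf_j$. Suppose that $\log p\ge Cq$, $n\ge C\log p$ and $0<b\le cf^{-2}\log p$. There are an assignment rule and a matrix $\theta\in\Theta(b)$ for which the following holds with probability at least $0.9$: for all $\rho$ and $R$ simultaneously, no global minimizer of \eqref{eq:pls} has support $S$.
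\end{theorem}

The proof is in supplement Section \ref{app:pls}. The theorem covers tuning that depends on the data. A unique stationary point, as in \cite{gks}, is a global minimizer. So no analysis of that estimator can reach a signal below order $q^2\log p$ for all assignment rules. For equal shares and $q\lesssim(\log p)^{2/5}$, this is a factor $q^2$ above the optimum.

With more samples, the loss can be avoided without exhaustive search.

\begin{theorem}\label{thm:poly}
Let $X\sim N(0,I)$, $n\ge Ck^2\Omega^6\log(p\Omega)$ and $b_0=C(\log p+\Omega)$. There is an estimator, computed from $q$ linear programs and $pq$ convex quadratic programs, that returns $S$ with probability at least $3/4$ for every assignment rule and every $\theta\in\Theta(b_0)$.
\end{theorem}

The proof is in supplement Section \ref{app:poly}. We have not optimized the power of $\Omega$.

\section{Conclusion}

We determined, up to absolute constants, the signal needed to find the outcome's covariates when treatment is assigned by an arbitrary rule. The cost of confounding is $\Omega$, and it is added to the cost $\log p$ of the search. A penalty that treats all covariates alike cannot separate these costs. We do not know whether the additive threshold can be attained in polynomial time with $n$ nearly linear in $k$. Mixed discrete and continuous covariates, and outcome models with interactions, also remain open.

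\clearpage
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Proof of Lemma \ref{lem:ell}}\label{app:ell}

Fix a cohort and drop the index $j$. Let $x_1,\dots,x_n$ be its covariate vectors. They have a density, so almost surely every $s\times s$ submatrix of the design is invertible.

\paragraph{Reduction to finitely many directions.} Call $v$ \emph{flat} if $|\langle x_l,v\rangle|\le2$ for at least $3n/4$ rows $l$. Call $v$ a \emph{vertex} if it is supported on a set of $s$ coordinates and satisfies $\langle x_l,v\rangle=\pm2$ for $s$ rows. A vertex is determined by its \emph{description}, which lists these coordinates, rows and signs. The number of descriptions is at most $p^s(2en/s)^s\le e^{n/8}$.

Let $v$ be supported on $U$, with $|U|=s$ and $v^\top\Gamma v\le1$. By Markov's inequality, the set $J=\{l:|\langle x_l,v\rangle|\le2\}$ has at least $3n/4$ elements. The vector $v$ lies in the bounded polytope
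\[
\{v'\in\R^U:|\langle x_l,v'\rangle|\le2\text{ for all }l\in J\},
\]
whose extreme points are flat vertices. So $v$ is a convex combination of flat vertices.

\paragraph{A greedy sequence.} Let $v^m$ be a flat vertex farthest from the span of $v^1,\dots,v^{m-1}$. Let $\ell_m$ be this distance, and let $w_m$ be the associated Gram--Schmidt unit vector. If the distance is zero, set this and all later $\ell_m,w_m$ to zero. Then $\ell_1\ge\ell_2\ge\cdots$. Put
\[
M=2\lceil\log(4e/f)\rceil,\qquad B_m=16e^2(4e/f)^{1/\lceil m/2\rceil}.
\]
We claim that
\begin{equation}\label{eq:claim}
\Prob(\ell_m>B_m)\le e^{-mn/8}\qquad(1\le m\le M).
\end{equation}

Fix $m$ descriptions, and condition on the rows they involve. There are at most $ms\le n/4$ such rows, and they determine $m$ vertices. Suppose that all Gram--Schmidt lengths of these vertices exceed $B_m$. Each vertex $v$ defines a slab $\{x:|\langle x,v\rangle|\le2\}$. Put $d=\lceil m/2\rceil$, and let $G$ be the set of points in at least $d$ of the slabs.

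Any $d$ of the vertices have Gram determinant at least $B_m^{2d}$. Within their span, the intersection of their slabs therefore has volume at most $(4/B_m)^d$. By Assumption \ref{ass:marg} and \eqref{eq:dom}, each remaining row falls in $G$ with probability at most
\[
f^{-1}2^m(4/B_m)^d\le f^{-1}(16/B_m)^d\le e^{-m}/(4e).
\]

If all $m$ vertices are flat, at most $mn/4$ row--slab pairs have the row outside the slab. A row outside $G$ accounts for more than $m/2$ such pairs. So at least $n/2$ rows lie in $G$, and at least $n/4$ of them were not conditioned on. A binomial variable with mean at most $\nu$ reaches $t\ge\nu$ with probability at most $(e\nu/t)^t$. Here this bound is $e^{-mn/4}$. Summing over at most $e^{mn/8}$ lists of descriptions proves \eqref{eq:claim}.

\paragraph{The matrix $W$.} With probability at least $1-2e^{-n/8}$, we have $\ell_m\le B_m$ for all $m\le M$. Note that $B_1=B_2\le C/f$, that $B_m\le C/\sqrt f$ for $m\ge3$, and that $B_M\le16e^3$. Therefore
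\[
W'=\sum_{m<M}m^2\ell_m^2w_mw_m^\top\quad\text{has}\quad\tr W'\le C(f^{-2}+M^3f^{-1})\le Cf^{-2}.
\]
By the greedy choice, every flat vertex $v$ has $|\langle v,w_m\rangle|\le\ell_m$ and lies within $\ell_M$ of the span of $w_1,\dots,w_{M-1}$. Since $1+\sum_m m^{-2}<3$, Cauchy--Schwarz gives
\[
\langle z,v\rangle^2\le\Big(\ell_M\|z\|+\sum_{m<M}\ell_m|\langle z,w_m\rangle|\Big)^2\le3\big(\ell_M^2\|z\|^2+z^\top W'z\big).
\]
By convexity, the same bound holds for every $s$-sparse $v$ with $v^\top\Gamma v\le1$. Taking $W=3W'/\kappa$ with $\kappa$ large proves \eqref{eq:ell} and the trace bound. For $z\in\R^U$,
\begin{equation}\label{eq:var}
z^\top\Gamma_{UU}^{-1}z=\max\{\langle z,v\rangle^2:v\in\R^U,\ v^\top\Gamma v\le1\},
\end{equation}
which gives \eqref{eq:inv}. Over all cohorts, the failure probability is at most $2qe^{-n/8}\le e^{-cn}$. \qed

\section{Proofs of Lemmas \ref{lem:levels} and \ref{lem:test}}\label{app:small}

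\begin{proof}[Proof of Lemma \ref{lem:levels}]
(i) For fixed $r$, the sum of $e^{-\mathrm{cost}}$ over all indices is at most $r\sum_{t\ge1}(2e^{-4})^t+p^{-3}\le r/10$. So the sets of size $r$ contribute at most $(r/10)^r/r!\le(e/10)^r$. These numbers sum to less than $1$.

(ii) Otherwise $h(D)\le h(D)\sum_tc_t/g_t\le h(D)(\pi^2/24+1/2)<h(D)$.

(iii) For $t=1$, use $\sum_iu_i\le\Omega^2$. For $t\ge2$, each of the at most $r$ indices in $D_t$ exceeds $r2^{t-1}$, and so has weight at most $\Omega^2/(r2^{t-1})$. The bound on $F_{t_0}$ follows from the definition of $t_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Write $Z=\mu+\xi$. By Lemma 1 of \cite{lm}, each of the events $\|\xi\|^2-\tr V>\Delta$ and $\|\xi\|^2-\tr V<-\Delta$ has probability at most $e^{-x}$. The first bound settles the case $\mu=0$. Also $\langle\mu,\xi\rangle\ge-\|\mu\|\sqrt\Delta$ with probability at least $1-e^{-x}$. If $\|\mu\|^2\ge\tau\ge25\Delta$, the statistic is then at least $\|\mu\|^2-2\|\mu\|\sqrt\Delta-\Delta\ge0.56\|\mu\|^2$.
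\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We first show that, outside a small set of covariates, each Gaussian cohort behaves like a nearly orthonormal design.

\begin{lemma}\label{lem:gauss}
Let $X\sim N(0,I)$, $\alpha\in(0,1/2]$, $1\le s\le p$ and $n\ge C_\alpha s\log(p\Omega)$. Under any assignment rule, the following hold with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(a)] $\|\Gamma^{(j)}_{UU}\|_{\op}\le C/f_j$ for all $j$ and $|U|\le s$.
\item[(b)] For each $r\le s$ there is a set $H_r$, computed from the designs, with $|H_r|\le C_\alpha\Omega^2r$ and the following property. For all $j$, all $|U|\le s$ and all $E\subseteq U\setminus H_r$ with $|E|\le r$,
\[
\Gamma^{(j)}_{EE}\preceq(1+\alpha)I,\qquad\big((\Gamma^{(j)}_{UU})^{-1}\big)_{EE}\preceq(1+\alpha)I .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a cohort and drop $j$. By \eqref{eq:dom}, an event about the design has probability at most $f^{-n}$ times its probability for a standard Gaussian matrix. An $n\times s$ standard Gaussian matrix has norm above $\sqrt n+\sqrt s+t$ with probability at most $2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin}. Taking $t^2=Cn\log(e/f)$ and summing over $U$ proves (a), with failure probability at most $e^{-n}$.

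\emph{First inequality in (b).} Put $M=\lceil C\alpha^{-2}\log(e/f)\rceil$. Call a set $E$ \emph{heavy} if $|E|\le s$ and $\|\Gamma_{EE}\|_{\op}>1+\alpha$. For a Gaussian matrix, a fixed set is heavy with probability at most $e^{-c\alpha^2n}$, and disjoint sets are independent. So the cohort has $M$ disjoint heavy sets with probability at most
\[
f^{-n}\big((p+1)^se^{-c\alpha^2n}\big)^M\le e^{-n}.
\]
Put into $H_r$ the union of a maximal disjoint family of heavy sets of size at most $r$. This adds at most $Mr$ indices and meets every heavy set of size at most $r$.

\emph{Second inequality in (b).} Let $\mathcal V$ be the set of $s$-sparse $v$ with $v^\top\Gamma v\le1$. By \eqref{eq:ell} with $z=v$, each has norm at most $K=\sqrt{2\kappa}/f$. Put $\gamma=\alpha/12$. On each support of size $s$, fix a net of the ball of radius $K$ with mesh $c\gamma\sqrt f$. There are at most $(C_\alpha p/f^2)^s$ net points in total. Call a net point $v'$ \emph{short} if $v'^\top\Gamma v'\le(1+\gamma)^2$. By (a), each $v\in\mathcal V$ is within $\gamma$ of a short point.

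Choose short points for as long as possible, each at distance at least $1+2\gamma$ from the span of the earlier ones. Consider a fixed sequence with these distances, and a Gaussian matrix. Given the images of the earlier points, the image of the next is Gaussian with covariance $\ell^2I_n$, where $\ell\ge1+2\gamma$. A centered ball has largest probability when the mean is zero. So the next point is short with conditional probability at most
\[
\Prob\big((1+2\gamma)^2\chi^2_n\le(1+\gamma)^2n\big)\le e^{-c\alpha^2n}.
\]
A union bound as above shows that, with probability at least $1-e^{-n}$, fewer than $M$ points are chosen.

Let $P$ be the projection onto their span. Then $\|v-Pv\|\le1+3\gamma$ for all $v\in\mathcal V$. Add to $H_r$ every $i$ with $P_{ii}>\gamma^2/(K^2r)$; there are at most $MK^2r/\gamma^2$ of these. If $z$ is a unit vector supported on $E$, then $\|Pz\|^2\le\sum_{i\in E}P_{ii}\le\gamma^2/K^2$. Hence $|\langle z,v\rangle|\le1+4\gamma$ on $\mathcal V$. Now apply \eqref{eq:var} and $(1+4\gamma)^2\le1+\alpha$.

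This cohort contributes at most $C_\alpha f^{-4}r$ indices to $H_r$. Taking the union over cohorts finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Fix $\alpha$ small in terms of $\eta$. Condition on designs that satisfy Lemmas \ref{lem:ell} and \ref{lem:gauss} with $s=2k$. Write $|H_r|\le\Lambda r$, where $\Lambda=C_\alpha\Omega^2\ge4$. We modify the comparisons of Definition \ref{def:tour}.

For $|D|=r$, call an index \emph{ordinary} if it has level $t_0$ and is not in $H_r$, and \emph{special} otherwise. Special indices at level $t_0$ now cost $4\log\Lambda$, and all other costs are unchanged. Let $d$ be the number of ordinary indices of $D$, and let $h_0$ be the cost of its special indices. The total cost is $h=h_0+4d\log p$. The sum of $e^{-\mathrm{cost}}$ over all indices is still at most $r/10$, so Lemma \ref{lem:levels}(i) still holds.

\textbf{Case 1: $h_0\ge\alpha d\log p$.} Here $h\le5h_0/\alpha$. Apply the argument of Lemma \ref{lem:levels}(ii) to the special part of $D$, with $g_{t_0}=8\log\Lambda$. It gives a level whose special part $D_t$ satisfies $h\le5g_t|D_t|/\alpha$. Use the comparison of Definition \ref{def:tour} on this $D_t$, with $b_0=\log p\le b$.

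The calculation \eqref{eq:Delta} now gives $\Delta\le C_\alpha m\Omega\log(4/\delta)$. Since $\Omega=o(\log p)$, we may let $\delta\to0$ so slowly that $25\Delta\le mb_0$. Thus $S$ wins all its comparisons of this kind with probability tending to $1$.

\textbf{Case 2: $h_0<\alpha d\log p$.} Split the ordinary indices of $D$ between the two candidates. Let $E$ be the larger part, of size $m\ge d/2$, and define $Z$ as before. The candidate containing $E$ wins exactly when
\[
\|Z\|\ge(1+\eta/2)\sqrt{2m\log p}.
\]
We use Gaussian concentration: if $\xi\sim N(0,V)$ in $\R^{mq}$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:norm}
\|\xi\|\le\|V\|_{\op}^{1/2}(\sqrt{mq}+\sqrt{2x}).
\end{equation}
Note that $q=o(\log p)$. Consider a comparison between $S$ and $S'$.

\emph{Suppose that $E\subseteq S'\setminus S$.} Then $Z$ is centered, with covariance at most $(1+\alpha)I$. The set $U$, and hence $Z$, is determined by $E$ and the special part of $D$. Apply \eqref{eq:norm} with
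\[
x=m\log p+h_0+\alpha d\log p\le(1+4\alpha)m\log p.
\]
Sum the failure probabilities over $d$, $m\le d$, $E$, $r$ and the special part, which has size $r-d$. Using $r^{r-d}/(r-d)!\le e^r$, the total is at most
\[
\sum_{d\ge1}d\,p^{-\alpha d}\sum_{r\ge d}\frac{(r/10)^{r-d}}{(r-d)!}\le\sum_{d\ge1}2d\,(ep^{-\alpha})^d\to0 .
\]
So, uniformly, $\|Z\|\le(1+O(\alpha)+o(1))\sqrt{2m\log p}$, and $S$ wins.

\emph{Suppose that $E\subseteq S\setminus S'$.} Write $Z=\mu+\xi'+\xi''$, where $\mu+\xi'$ is the same statistic computed from the fit on $S$. The vector $\xi'$ depends on $S'$ only through $E$, and has covariance at most $(1+\alpha)I$. Apply \eqref{eq:norm} to it with $x=m\log k+\alpha m\log p$. The failure probabilities over all $E\subseteq S$ sum to at most $\sum_{m\ge1}p^{-\alpha m}\to0$.

On the coordinates in $S$, the cross-covariance of the fits on $U$ and on $S$ equals the covariance of the fit on $S$. Hence the covariance of $\xi''$ has blocks
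\[
\big((\Gamma^{(j)}_{UU})^{-1}\big)_{EE}-\big((\Gamma^{(j)}_{SS})^{-1}\big)_{EE}\preceq(1+\alpha)I-(\Gamma^{(j)}_{EE})^{-1}\preceq2\alpha I .
\]
Apply \eqref{eq:norm} to $\xi''$ with $x=h+\log p\le12m\log p$. These failure probabilities sum to at most $1/p$. Therefore, uniformly,
\[
\|Z\|/\sqrt m\ge(1+\eta)\psi-\sqrt{2\log k}-\big(O(\sqrt\alpha)+o(1)\big)\sqrt{\log p}.
\]
For small $\alpha$ and large $p$, this exceeds $(1+\eta/2)\sqrt{2\log p}$, and $S$ wins again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
We may take $\sqrt b=(1-\eta)\psi$. Draw $S$ uniformly among sets of size $k$. Set $\theta_{i1}=\beta=\sqrt{b/n}$ for $i\in S$, and set all other entries to zero. Let $x_i$ be column $i$ of $X_1$. The Bayes rule minimizes $\|y_1-\beta\sum_{i\in A}x_i\|^2$ over $|A|=k$.

Let $\epsilon$ be the noise vector of cohort 1. Let $i\in S$ minimize $\langle\epsilon,x_i\rangle$, and let $l\notin S$ maximize $\langle\epsilon,x_l\rangle$. Given $\epsilon$, these inner products are independent $N(0,\|\epsilon\|^2)$ variables. So $\langle\epsilon,x_l-x_i\rangle=(1+o_P(1))\sqrt n\,\psi$. Since $\log p=o(n)$, all pairs of columns have squared distance $(2+o_P(1))n$, uniformly. Replacing $i$ by $l$ changes the objective by
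\[
\beta^2\|x_i-x_l\|^2-2\beta\langle\epsilon,x_l-x_i\rangle=-2\sqrt b\,\psi\,(\eta+o_P(1)).
\]
So the Bayes rule fails with probability tending to $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:pls}}\label{app:pls}

Assume that $f_1=f$, so $f\le1/2$. Give treatment 1 to the units whose first covariate lies in the symmetric interval of probability $f$. This interval is contained in $[-2f,2f]$. Assign the other units at random, in the required proportions. Let the only nonzero coefficient be $\theta_{11}=\sqrt{b/n}$.

Write $x_{ij}$ for column $i$ of $X_j$, and put $a_{ij}=\langle x_{ij},y_j\rangle/\|x_{ij}\|$. Each of the following has probability at least $0.99$.
\begin{itemize}
\item $\|a_{1:}\|\le10\sqrt q+2f\sqrt b$. Given the designs, $a_{1:}$ is a standard Gaussian vector plus a shift of length at most $2f\sqrt b$.
\item $\|x_{1j}\|\le3\sqrt n$ for all $j$. This is immediate for $j=1$. For $j\ge2$, the entries have density at most twice the Gaussian one, and $2^n\Prob(\chi^2_n>9n)\le e^{-2n}$.
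\item $\|y_1\|\ge\sqrt n/2$, and $\sqrt n/2\le\|x_{i1}\|\le2\sqrt n$ for all $i\ge2$.
\item Some $i\ge2$ has $\langle x_{i1},y_1\rangle/\|y_1\|\ge\sqrt{\log p}$. These $p-1$ variables are independent standard Gaussians.
\end{itemize}
When all four hold, this index $i$ has $a_{i1}\ge\frac14\sqrt{\log p}\ge6\|a_{1:}\|$, by the conditions on $q$ and $b$.

Consider any feasible matrix with support $\{1\}$ and first row $w\neq0$. Put $\phi^2=\sum_jw_j^2\|x_{1j}\|^2$, so that $0<\phi\le3\sqrt n\|w\|$. Relative to the zero matrix, it reduces the residual sum of squares by at most $2\phi\|a_{1:}\|-\phi^2$.

Compare it with the matrix whose only nonzero entry is $\phi/(6\|x_{i1}\|)$, in position $(i,1)$. This entry is at most $\|w\|$, so the new matrix is feasible and its penalty is no larger. It reduces the residual sum of squares by
\[
\phi a_{i1}/3-\phi^2/36>2\phi\|a_{1:}\|-\phi^2 .
\]
Hence the first matrix is not a minimizer, for any $\rho$ and $R$. \qed

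\section{Proof of Theorem \ref{thm:poly}}\label{app:poly}

Put $\zeta=\log(p\Omega)$ and $s=\min\{p,\lfloor cn/\zeta\rfloor\}$. Condition on designs that satisfy Lemma \ref{lem:ell} and Lemma \ref{lem:gauss}(a). Write $|v|_j=\|X_jv\|/\sqrt n$, and recall that $1/f_j\le\sqrt\Omega$.

Sort the entries of any $v\in\R^p$ by decreasing magnitude, and cut them into blocks of size $s$. The Euclidean norms of the blocks after the first, if there are any, sum to at most $\|v\|_1/\sqrt s$. Apply \eqref{eq:ell} to the first block and Lemma \ref{lem:gauss}(a) to the others. For every unit vector $z$, this gives
\begin{equation}\label{eq:shell}
\langle z,v\rangle\le\sqrt{\kappa z^\top(I+W_j)z}\;|v|_j+\nu\|v\|_1,\qquad\nu=C\Omega\sqrt{\zeta/n}.
\end{equation}

\paragraph{The estimator.} Let $a_{ij}\in\R^n$ have least norm subject to $\|X_j^\top a_{ij}/\sqrt n-e_i\|_\infty\le\nu$. Let $\tilde\theta_{:j}$ have least $\ell_1$ norm subject to
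\[
\|X_j^\top(y_j-X_j\tilde\theta_{:j})\|_\infty/n\le\lambda,\qquad\lambda=C\Omega^{1/4}\sqrt{\zeta/n}.
\]
Put $Z_{ij}=\sqrt n\,\tilde\theta_{ij}+a_{ij}^\top(y_j-X_j\tilde\theta_{:j})$ and $V_i=\mathrm{diag}(\|a_{i1}\|^2,\dots,\|a_{iq}\|^2)$. Select covariate $i$ when $\|Z_{i:}\|^2\ge\tr V_i+b_0/2$. The matrices $W_j$ are used only in the analysis.

\paragraph{Variance.} For $z=e_i$, the right side of \eqref{eq:shell} is the support function of the compact convex set
\[
\{X_j^\top a/\sqrt n+w:\ \|a\|^2\le\kappa(1+(W_j)_{ii}),\ \|w\|_\infty\le\nu\}.
\]
So this set contains $e_i$, and $\|a_{ij}\|^2\le\kappa(1+(W_j)_{ii})$. Thus $V_i$ satisfies \eqref{eq:V} for $D=E=\{i\}$, and $\tr V_i\le2\kappa\Omega^2$.

\paragraph{Bias.} With probability at least $0.99$, every true $\theta_{:j}$ is feasible for its linear program. The error $v=\tilde\theta_{:j}-\theta_{:j}$ then satisfies $\|v\|_1\le2\sqrt k\|v\|$ and $|v|_j^2\le2\lambda\|v\|_1$. By \eqref{eq:shell}, $\|v\|\le C\sqrt\Omega\,|v|_j+\nu\|v\|_1$. Since $2\sqrt k\,\nu\le1/2$, these inequalities give $\|v\|_1\le Ck\Omega\lambda$.

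Let $Z^\circ_{ij}=\sqrt n\,\theta_{ij}+a_{ij}^\top\epsilon_j$, where $\epsilon_j$ is the noise vector of cohort $j$. Then $Z^\circ_{i:}\sim N(\sqrt n\,\theta_{i:},V_i)$, and $|Z_{ij}-Z^\circ_{ij}|\le\sqrt n\,\nu\|v\|_1$. Using $\sqrt q\le\Omega^{1/5}$, $\zeta\le\log p+\Omega$ and the condition on $n$,
\begin{equation}\label{eq:bias}
\|Z_{i:}-Z^\circ_{i:}\|\le C\sqrt q\,k\Omega^{9/4}\zeta/\sqrt n\le C\sqrt{(\log p+\Omega)/\Omega}.
\end{equation}

\paragraph{Selection.} Apply Step 2 of the proof of Theorem \ref{thm:main} to the singletons $D=\{i\}$, with $\delta=0.1$. With probability at least $0.9$, the statistic $\|Z^\circ_{i:}\|^2-\tr V_i$ is at most $0.04b_0$ for all $i\notin S$ and at least $0.56b_0$ for all $i\in S$. So $\|Z^\circ_{i:}\|$ lies on the correct side of $(\tr V_i+b_0/2)^{1/2}$, by a margin of at least
\[
\frac{0.03\,b_0}{\sqrt{\tr V_i+b_0}}\ge c\sqrt{b_0/\Omega}.
\]
If the constant in $b_0$ is large, this margin exceeds the bound \eqref{eq:bias}. Every covariate is then classified correctly. The total failure probability is at most $0.11+2e^{-cn}\le1/4$. \qed

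\end{document}
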